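# Identification of Latent Group Effects at Even Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary group indicator $G$ is unobserved, and a score $p$ satisfies $\mathbb E[G\mid p,X]=p$. When membership moves the conditional mean of an outcome by a constant $\tau$, identification is known to fail once the residual score variance $V^*=\mathbb E[\operatorname{Var}(p\mid X)]$ is zero. We show that the boundary lies elsewhere when membership moves the whole conditional distribution by $\tau$. Over a nonparametric class of baseline distributions, $\tau$ is point-identified if and only if $1/2$ is an accumulation point of the support of $p$. No moments, exclusion restriction or residual score variation are needed. If the score has a positive density at $1/2$ and the outcome has $k\ge1$ bounded moments, the minimax rate is $n^{-k/(2k+1)}$. One estimator and one honest confidence interval attain it for every $k$. With the exclusion restriction and four moments, the rate is $\{n(V^*+n^{-1/9})\}^{-1/2}$, uniformly down to $V^*=0$. Calibration error of size $\delta$ costs $O(\delta)$, whatever the value of $V^*$.

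**Keywords:** latent groups; conditional calibration; location shift; heavy tails; minimax rates

## 1. Introduction

Many comparisons between groups must be made without knowing who belongs to which group. A lending audit, for example, may hold only a probability of each applicant's race, computed from name and address. Kurbucz (2026a) shows that such a probability identifies a constant mean effect $\tau$ under three conditions. It must be conditionally calibrated, it must be excluded from the outcome's mean, and it must vary given the controls $X$.

The last two conditions pull against each other. If name and address matter for the outcome they belong in $X$, and then the score has no residual variation. At that boundary, $V^*=0$, Kurbucz constructs an interval of observationally equivalent effects.

The construction tilts the outcome distribution, so its two groups generally differ in shape as well as in location. The usual model of a constant effect, $Y=U+\tau G$ with $U$ independent of $G$ given the observables, does not allow this. The baseline simulations in that paper are themselves of this additive form. This suggests a question: *if membership shifts the outcome without changing its shape, where is the boundary of identification, and how accurately can $\tau$ be estimated when $V^*=0$?*

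The answer depends on the units about which the score says least. At $p=\frac12$ the outcome is an equal mixture of a distribution and its translate by $\tau$. The two cancel at frequency $\pi/\tau$, whatever that distribution is. We draw four results from this.

The first is an exact criterion (Theorem 1). The effect is identified if scores accumulate at $\frac12$. Only $|\tau|$ is identified if $\frac12$ is an isolated value. If scores avoid $\frac12$, arbitrarily long intervals of effects can be observationally equivalent. With more than two classes, the relevant units are those for which no class has a majority (Theorem 2).

The second is the minimax rate (Theorem 3). With a positive score density at $\frac12$ it is $n^{-k/(2k+1)}$, the usual nonparametric rate with the number of *moments* in place of the number of derivatives. The estimator does not need to know $k$, and neither does an accompanying confidence interval (Corollary 1).

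The third concerns the approach to $V^*=0$ when the exclusion restriction also holds. Kurbucz (2026a) lists inference in this regime as open. Theorem 4 gives the minimax rate in the shift model for every $V^*$.

The fourth is a bound on the effect of miscalibration that does not involve $V^*$ (Proposition 1).

Three bodies of work are close to ours. In the literature on *proxy-based disparities*, Kallus et al. (2022) obtain partial identification without an exclusion restriction, and McCartan et al. (2025) obtain point identification with one. Kurbucz (2026b) treats several classes, finds set identification along directions with no residual variation, and reports the rate $(nV^*)^{-1/2}$ as that variation shrinks.

In the literature on *semiparametric mixtures*, the weights are usually unknown and the components are restricted instead. Bordes et al. (2006) and Hunter et al. (2007) assume symmetry. Jochmans et al. (2017) combine exclusion with tail dominance. Kitamura and Laage (2018) use non-parallel component regressions, which a constant effect rules out. The nearest argument to ours is that of Balabdaoui and Butucea (2014), who identify location mixtures of Pólya frequency densities through the Laplace transform. Those densities have exponential tails, whereas in our classes the transform need not exist off the imaginary axis.

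In the literature on *deconvolution*, reading a delay from the periodic dips of a spectrum goes back at least to Bogert et al. (1963). Belomestny and Goldenshluger (2021) estimate a density when a known error law has Fourier zeros. They use one-sided series inverses, as we do, and show that moment conditions affect the attainable rate. Here the position of the zero is the unknown. To our knowledge, the criterion and the rates below are new.

Section 2 states the model and Section 3 treats identification. Sections 4–6 cover estimation, small $V^*$ and robustness. Sections 7 and 8 discuss limitations and conclude. Proofs are collected in the Appendix.

## 2. Model and Assumptions

We observe $n$ independent copies of $(Y,W)$, where $W=(p,X)$ and $X$ takes values in an arbitrary space. The law $Q$ of $W$ is called the *design*. Put
$$
z=2p-1,\qquad \ell=\log\frac{1-p}{p},\qquad r(X)=\mathbb E[p\mid X],\qquad a=p-r(X),\qquad V^*=\mathbb E[a^2].
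$$

**Assumption 1 (Constant shift).** $Y=U+\tau G$, where $G\in\{0,1\}$ and $U$ are independent given $W$.

**Assumption 2 (Conditional calibration).** $\mathbb E[G\mid W]=p\in(0,1)$ a.s.

The conditional law $F_W$ of $U$ is the *baseline*. It may depend on $p$ as well as on $X$. When $V^*=0$ and $Y$ is integrable, Assumption 1 is a special case of the mean model of Kurbucz (2026a). When $V^*>0$, neither model contains the other.

Write $\Delta_x$ for the unit mass at $x$ and $\hat F$ for the characteristic function of $F$, and let $B_{p,t}=(1-p)\Delta_0+p\Delta_t$. The law of $Y$ given $W$ is $B_{p,\tau}*F_W$, so
$$
\mathbb E[e^{i\omega Y}\mid W]=A_\tau(\omega,p)\hat F_W(\omega),\qquad
A_\tau(\omega,p)=1-p+pe^{i\omega\tau}=e^{ix}(\cos x+iz\sin x), \tag{1}
$$
where $x=\omega\tau/2$. In particular, $A_\tau(\pi/\tau,p)=-z$.

Call $t$ *compatible* with the data if the law of $Y$ given $W$ equals $B_{p,t}*F'_W$ a.s. for some probability kernel $F'$. Zero is always compatible, since one can take $U=Y$. Some condition must therefore prevent the baseline from being an equal mixture of translates itself.

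**Assumption 3 (Baseline class).** There is a weakly compact set $\mathcal K$ of laws whose characteristic functions have no real zeros, such that a translate of $F_W$ lies in $\mathcal K$ a.s.

The set $\mathcal K$ is unknown and may differ between models. No continuity of $w\mapsto F_w$ is required. Any tight family of infinitely divisible laws qualifies, because its closure consists of infinitely divisible laws. This covers normal, Laplace, gamma, Student and Cauchy errors with parameters in compact sets, added to an arbitrary regression function.

The identification results rest on one lemma.

**Lemma 1 (Continuous quotient).** *Let Assumptions 1–3 hold, let $\mathcal S$ be the support of $p$, and let $t$ be compatible. Then $A_\tau=\lambda A_t$ on $\mathbb R\times\mathcal S$ for a jointly continuous function $\lambda$.*

## 3. Identification

In this section, a *model* is a law of $(U,G,W)$ and an effect satisfying Assumptions 1–3.

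**Theorem 1 (The identification boundary).** *Fix a design.*

*(a) If $\frac12$ is an accumulation point of $\mathcal S$, then in every model the compatible values are exactly $0$ and $\tau$. Observationally equivalent models have the same effect.*

*(b) If $\frac12$ is an isolated point of $\mathcal S$, observationally equivalent models have the same $|\tau|$. For each $\tau\ne0$ there are observationally equivalent models with effects $\tau$ and $-\tau$.*

*(c) If $\frac12\notin\mathcal S$, then for every $T>0$ there is a family of observationally equivalent models whose effects fill $[-T,T]$.*

For part (a), we approach the point $(\omega,p)=(\pi/t,\frac12)$ in two ways. The quotient $A_\tau/A_t$ tends to $1$ as the score varies and to $\tau/t$ as the frequency varies. Lemma 1 forces these limits to agree.

Like $V^*>0$, the criterion involves only the design. It holds, for example, when $p$ is a non-constant logistic function of Gaussian controls. This is the simulation design of Kurbucz (2026a) with the score noise set to zero.

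The argument extends to classes $G\in\{0,\dots,K\}$. Let $p=(p_0,\dots,p_K)$ with $\mathbb P(G=j\mid W)=p_j$. Let $Y=U+\tau_G$ with $\tau_0=0$ and $U$ independent of $G$ given $W$, and retain Assumption 3.

**Theorem 2 (Several classes).** *Let $K\ge2$.*

*(a) Suppose the support of $p$ contains a non-empty relatively open subset of the simplex on which $\max_jp_j<\frac12$. If $\tau_1,\dots,\tau_K$ are linearly independent over $\mathbb Q$, every observationally equivalent model has the same effects. In particular, this holds for Lebesgue-almost every effect vector.*

*(b) Suppose $\max_jp_j\ge\frac12+\epsilon$ a.s. for some $\epsilon>0$. Then for every $T>0$ there is a family of observationally equivalent models whose effects fill $[-T,T]^K$.*

Part (a) applies even if the residual covariance matrix of the score is zero.

## 4. Estimation and Inference

We return to two groups and replace Assumption 3 by quantitative conditions. Fix $0<\underline\tau<\bar\tau$, $\kappa\in(0,1)$, $h_0\in(0,\frac12]$, $k\ge0$, and positive constants $\alpha,c_1,c_2,M$.

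**Assumption 4 (Margin).** On $[-h_0,h_0]$, the law of $z$ has a density between $c_1|z|^{\alpha-1}$ and $c_2|z|^{\alpha-1}$.

**Assumption 5 (Signal).** $\underline\tau\le|\tau|\le\bar\tau$. For each $|\omega|\le2\pi/\underline\tau$ there is $\varphi(\omega)\in\mathbb C$ with $|\varphi(\omega)|\ge\kappa$ and
$$
\bigl|\mathbb E[e^{i\omega U}\mid p]-\varphi(\omega)\bigr|\le\tfrac14|\varphi(\omega)|\quad\text{a.s. on }\{|z|\le h_0\}.
$$

**Assumption 6 (Moments).** $\mathbb E|U|^k\le M$. For $k=0$ nothing is imposed.

Assumption 4 is a two-sided form of the margin condition of Mammen and Tsybakov (1999), and $\alpha=1$ is the case of a positive density. The display in Assumption 5 holds for some $\kappa$ and $h_0$ whenever the law of $U$ given $p$ converges weakly, as $p\to\frac12$, to a law with non-vanishing characteristic function. No rate of convergence is needed.

Let $\mathcal P_k(Q)$ be the set of models with design $Q$ that satisfy Assumptions 1, 2, 5 and 6. Define
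$$
\beta=\max\{1,\;k+1-\alpha\},\qquad h_n=n^{-1/(2\beta+\alpha)},\qquad \varepsilon_n=h_n^\beta=(nh_n^\alpha)^{-1/2}.
$$
The relation $\asymp$ below holds for all large $n$, with constants that do not depend on $n$ or $Q$.

### 4.1 The estimator

For every $u$, the function $y\mapsto e^{(\ell+i\pi)y/\tau}$ has mean zero under $B_{p,\tau}*\Delta_u$. It therefore eliminates the baseline, in the manner of functional differencing (Bonhomme, 2012). But it grows exponentially and need not be integrable. We clip its modulus and leave its phase intact:
$$
\xi_{t,h}(y,p)=\exp\Bigl\{\frac{\ell\,[y]_h+i\pi y}{t}\Bigr\},\qquad [y]_h=\max\{-\gamma/h,\min(y,\gamma/h)\}. \tag{2}
$$
Among units with $|z|\le h$, clipping creates a bias of order at most
$$
b(h)=h\,\mathbb P\bigl(|Y|>\gamma/h\ \big|\ |z|\le h\bigr). \tag{3}
$$

Split the sample into two halves of size $\lfloor n/2\rfloor$. The small constants $\gamma,\rho,h_1,\zeta$ depend only on $(\underline\tau,\bar\tau,\kappa,h_0)$ and are fixed in Appendix A.4.

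*Step 1 (pilot, first half).* Let $\hat\Gamma_0,\hat\Gamma_+,\hat\Gamma_-$ be the empirical characteristic functions of $Y$ among units with $|z|\le\zeta$, with $z\in[h_0/2,h_0]$, and with $-z\in[h_0/2,h_0]$. Let $\tilde\omega$ be the smallest multiple of $\zeta/\bar\tau$ in $(0,2\pi/\underline\tau]$ at which $|\hat\Gamma_0|\le3\zeta$. With $x_0=\arctan(2/h_0)$ and $\omega_1=2x_0\tilde\omega/\pi$, set
$$
\tilde\tau=\frac{\pi}{\tilde\omega}\,\operatorname{sgn}\operatorname{Im}\bigl\{\hat\Gamma_+(\omega_1)\overline{\hat\Gamma_-(\omega_1)}\bigr\}.
$$

*Step 2 (window, first half).* Let $N_h$ count the units with $|z|\le h$, and let $T_h$ count those among them with $|Y|>\gamma/h$. Choose $\hat h\in\{2^{-j}h_1:j\ge0\}\cap[1/n,1]$ to minimise
$$
hT_h/N_h+N_h^{-1/2},
$$
read as $+\infty$ if $N_h=0$. Call the minimum $\hat R$.

*Step 3 (refinement, second half).* Among the points $t=\tilde\tau+jN_{\hat h}^{-1/2}$, $j\in\mathbb Z$, with $|t-\tilde\tau|\le\rho$, minimise
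$$
\Bigl|\sum_{i:\,|z_i|\le\hat h}\xi_{t,\hat h}(Y_i,p_i)\Bigr|.
$$
Let $\hat\tau$ be the minimiser, projected onto $[-\bar\tau,\bar\tau]$. If a step is undefined, put $\hat\tau=0$.

The estimator uses only the pairs $(Y_i,p_i)$. It does not depend on $k$, $M$, $\alpha$ or $Q$.

### 4.2 Minimax rate and confidence intervals

**Theorem 3 (Minimax rate).** *For every $k\ge0$ and every design satisfying Assumption 4, including those with $V^*=0$,*
$$
\inf_{\check\tau}\ \sup_{\mathcal P_k(Q)}\mathbb E|\check\tau-\tau|\ \asymp\ n^{-\beta/(2\beta+\alpha)},
$$
*where the infimum is over all estimators. The estimator $\hat\tau$ attains this rate.*

For $\alpha=1$ the rate is $n^{-1/3}$ when $k\le1$ and $n^{-k/(2k+1)}$ when $k\ge1$. Four moments, as assumed by Kurbucz (2026a), give $n^{-4/9}$.

The lower bound shows why moments matter. At signed score $z$, a change of $d$ in the effect can be hidden exactly by altering the baseline. The alteration spreads mass of order $d/|z|$ over distances of order $1/|z|$. A moment bound forbids this only near even odds, so in the least favourable case only those units are informative.

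**Corollary 1 (Honest adaptive intervals).** *Let $\eta\in(0,\frac12)$. There is $L$, depending only on $(\underline\tau,\bar\tau,\kappa,h_0,\eta)$, such that*
$$
[\hat\tau-L\hat R,\ \hat\tau+L\hat R]\cap[-\bar\tau,\bar\tau]
$$
*has asymptotic coverage at least $1-\eta$, uniformly over $\mathcal P_0(Q)$ and over designs satisfying Assumption 4. For every $k$, its expected length is $O(\varepsilon_n)$ uniformly over $\mathcal P_k(Q)$. No interval with this coverage over $\mathcal P_k(Q)$ has worst-case expected length of smaller order.*

When a smooth function is estimated at a point, adaptation to the smoothness costs a logarithm (Lepski, 1990) and honest intervals cannot adapt (Low, 1997). Neither obstacle arises here, because the bias bound (3) is a tail probability that can be estimated.

## 5. Small Residual Score Variance

Suppose now that the score is also excluded from the mean. Let $\mathcal P_k^{\rm ex}(Q)$ contain the members of $\mathcal P_k(Q)$ for which $\mathbb E[U\mid W]$ depends on $X$ only. These models satisfy the mean restriction of Kurbucz (2026a), so both sources of information are available.

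**Theorem 4 (Rate across the boundary).** *Fix $k>2$ and $c_3<\infty$. For every design satisfying Assumption 4 and $\|a\|_{L^{2k/(k-2)}}\le c_3\sqrt{V^*}$,*
$$
\inf_{\check\tau}\ \sup_{\mathcal P_k^{\rm ex}(Q)}\mathbb E|\check\tau-\tau|\ \asymp\ \Bigl\{n\bigl(V^*+n^{-\alpha/(2\beta+\alpha)}\bigr)\Bigr\}^{-1/2}.
$$

Here the estimator may use the design, so $r$ is treated as known. For $k=4$, the condition on $a$ bounds its kurtosis.

With $k=4$ and $\alpha=1$, the rate is $\{n(V^*+n^{-1/9})\}^{-1/2}$. The rate $(nV^*)^{-1/2}$ of regression on the score residual is thus optimal exactly when $V^*\gtrsim n^{-1/9}$. At $V^*\asymp1/n$ that rate no longer tends to zero, while $\hat\tau$ still converges at $n^{-4/9}$.

## 6. Robustness to Calibration Failure

Let $\mathcal P_{k,\delta}(Q)$ consist of pairs $(P,\tau)$ with the following property. The law $P$ of $(Y,W)$ has design $Q$, and its conditional law of $Y$ is a.s. within total variation distance $\delta$ of that in some member of $\mathcal P_k(Q)$ with effect $\tau$.

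This covers calibration error $|\mathbb E[G\mid W]-p|\le\delta$, since changing a mixture weight by $\delta$ moves the mixture by at most $\delta$. It also covers small departures from a pure shift.

**Proposition 1 (Sensitivity).** *There is $\delta_0>0$ such that, under Assumption 4 and uniformly in $\delta\in[0,\delta_0]$,*
$$
\inf_{\check\tau}\ \sup_{\mathcal P_{k,\delta}(Q)}\mathbb E|\check\tau-\tau|\ \asymp\ \varepsilon_n+\delta .
$$
*The estimator $\hat\tau$ attains this rate without knowledge of $\delta$.*

The corresponding bias bounds in Kurbucz (2026a) are $|\tau|\delta\,\mathbb E|z|/(2V^*)$ and $|\tau|\delta\,\mathbb E|a|/V^*$. Neither is bounded over designs with $V^*\to0$. Our lower bound refers to the full total variation neighbourhood; we do not claim it for calibration error alone.

## 7. Discussion

The results do not conflict with non-identification in the mean model. They replace exclusion and residual variation by a restriction on shape, and which is more credible depends on the application. A pure shift is unsuitable for a binary outcome, for instance.

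The constants can be large. The signal is proportional to the baseline characteristic function at $\pi/\tau$. For a normal baseline with standard deviation $\sigma$, its modulus is $\exp\{-\pi^2\sigma^2/(2\tau^2)\}$. This is about $0.29$ at $\tau=2\sigma$ and $0.007$ at $\tau=\sigma$. The method therefore needs a large effect or a very large sample. Subtracting a fixed predictor of $Y$ based on $W$ preserves Assumptions 1 and 2 and can strengthen the signal.

The estimation results assume $|\tau|\ge\underline\tau$, so they do not provide a test of no effect. The tuning constants are chosen for the proofs, and we report no simulations. For several classes, the minimax rate and the case of supports with empty interior remain open.

## 8. Conclusion

When a latent group shifts the outcome distribution, identification is governed by whether the score approaches even odds. The attainable precision depends on the mass of scores near $\frac12$ and on the tails of the outcome. Residual score variation improves the rate once it exceeds an explicit threshold, but consistent estimation and uniformly valid inference are possible without it.

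## Appendix

Sections A.1 and A.2 allow any number of classes. There, $B_{q,t}=\sum_jq_j\Delta_{t_j}$ and $A_t(\omega,q)=\sum_jq_je^{i\omega t_j}$, with $t_0=0$. Constants $c,C>0$ may change from line to line.

### A.1 Proof of Lemma 1

Let $\mathcal Z$ be the set of triples $(q,F,F')$ such that $q$ is in the simplex, $F\in\mathcal K$, $F'$ is a probability law, and
$$
B_{q,\tau}*F=B_{q,t}*F'.
$$
The set is closed, because convolution is weakly continuous. For any such triple,
$$
F'(|u|>x)\le F(|u|>x-\|\tau\|_\infty-\|t\|_\infty).
$$
Hence the laws $F'$ form a tight family, and $\mathcal Z$ is compact.

The projection of $\mathcal Z$ on the first coordinate is therefore closed. It contains $p$ a.s., as one sees by translating $F_W$ and $F'_W$ by the same amount. So it contains $\mathcal S$.

For $q\in\mathcal S$, choose a triple and put $\lambda(\omega,q)=\hat F'(\omega)/\hat F(\omega)$. Then $A_\tau=\lambda A_t$. The function $A_t(\cdot,q)$ is analytic and equals $1$ at zero, so its zeros are isolated. Since $\lambda(\cdot,q)$ is continuous, it does not depend on the chosen triple.

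Finally, let $(\omega_m,q_m)\to(\omega,q)$ in $\mathbb R\times\mathcal S$. Every subsequence has a further subsequence along which the triples converge in $\mathcal Z$. Along it, the characteristic functions converge locally uniformly and the limiting denominator is non-zero. Thus $\lambda(\omega_m,q_m)\to\lambda(\omega,q)$. ∎

### A.2 Deconvolution with a majority class

**Lemma A.1.** *Let $\epsilon\in(0,\frac12)$ and $T>0$. There is a logistic law $\Lambda$ with the following property. For each $\|t\|_\infty\le T$ and each $q$ with $\max_jq_j\ge\frac12+\epsilon$, there is a probability law $F_{q,t}$ with $B_{q,t}*F_{q,t}=\Lambda$. These laws form a weakly compact set and have non-vanishing characteristic functions.*

*Proof.* Let $j$ be the majority class. Write $B_{q,t}=q_j\Delta_{t_j}*(\Delta_0+\nu)$, where $\nu$ is a positive measure on $[-2T,2T]$ of mass at most $s=(1-2\epsilon)/(1+2\epsilon)<1$.

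Let $g$ be the logistic density with scale $\sigma$, chosen so that $se^{2T/\sigma}\le1$. Since $|(\log g)'|\le1/\sigma$, we have $\nu*g\le g$. Hence $\nu^{*m}*g$ decreases pointwise in $m$. The series
$$
q_j^{-1}\Delta_{-t_j}*\sum_{m\ge0}(-1)^m\,\nu^{*m}*g
$$
converges in $L^1$ and is non-negative. Its convolution with $B_{q,t}$ is $g$, so it is a probability density.

Its characteristic function is $\hat\Lambda/A_t(\cdot,q)$, where $\hat\Lambda(\omega)=\pi\sigma\omega/\sinh(\pi\sigma\omega)\neq0$ and $|A_t|\ge2\epsilon$. This is continuous in $(q,t)$, which ranges over a compact set. Lévy's continuity theorem gives compactness. ∎

### A.3 Proofs of Theorems 1 and 2

*Theorem 1(a).* The values $0$ and $\tau$ are compatible. Let $t\ne0$ be compatible and take $\lambda$ from Lemma 1. Since $A_t(\pi/t,\frac12)=0$, also $A_\tau(\pi/t,\frac12)=0$, which means $e^{i\pi\tau/t}=-1$. Therefore
$$
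A_\tau(\pi/t,q)=A_t(\pi/t,q)=1-2q\quad\text{for all }q.
$$
It follows that $\lambda(\pi/t,q)=1$ on $\mathcal S\setminus\{\frac12\}$, and by continuity $\lambda(\pi/t,\frac12)=1$. On the other hand, l'Hôpital's rule gives
$$
\lambda(\pi/t,\tfrac12)=\lim_{\omega\to\pi/t}\frac{1+e^{i\omega\tau}}{1+e^{i\omega t}}=\frac\tau t .
$$
Hence $t=\tau$.

Now take two equivalent models with effects $\tau$ and $t$. If $t\ne0$, the argument gives $t=\tau$. If $\tau\ne0$, exchange the two models. Otherwise both effects are zero.

*Theorem 1(b).* Lemma 1, applied in both directions, shows that $1+e^{i\omega\tau}$ and $1+e^{i\omega t}$ have the same real zeros. So $|t|=|\tau|$.

For the second claim, the score is bounded away from $\frac12$ on $\{p\ne\frac12\}$. On that event use the baselines $F_{p,\tau}$ and $F_{p,-\tau}$ of Lemma A.1. On $\{p=\frac12\}$ use $\Lambda$ and $\Delta_\tau*\Lambda$, noting that $B_{1/2,\tau}=B_{1/2,-\tau}*\Delta_\tau$.

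*Theorems 1(c) and 2(b).* Use the baselines $F_{p,t}$ of Lemma A.1. In each resulting model, $Y$ has law $\Lambda$ given $W$.

*Theorem 2(a).* Let $O$ be the open set. Choose $q^0\in O$ with positive coordinates and no subset sum equal to $\frac12$. Let $m$ be the first index at which the partial sums of $q^0$ exceed $\frac12$. The three groups $\{j<m\}$, $\{m\}$ and $\{j>m\}$ each have mass below $\frac12$, so these masses are the side lengths of a non-degenerate triangle.

Give each class the direction of its group's side. After a rotation, this yields unit complex numbers $u_0=1,u_1,\dots,u_K$ that affinely span $\mathbb C$ and satisfy $\sum_jq^0_ju_j=0$. By the implicit function theorem, for every $u'$ near $u$ there is $q\in O$ with $\sum_jq_ju'_j=0$. By Kronecker's theorem, the curve $\omega\mapsto(e^{i\omega\tau_j})_{j\ge1}$ is dense in the torus. Hence there is an open interval $I$ such that, for each $\omega\in I$, $A_\tau(\omega,q)=0$ for some $q\in O$.

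Let an equivalent model have effects $t$. Applying Lemma 1 to that model gives $A_t=\lambda A_\tau$, so $A_t(\omega,q)=0$ at each such pair. Let $e_j$ be a vertex of the simplex and put $q_s=(1-s)q+se_j$. Then
$$
A_\tau(\omega,q_s)=se^{i\omega\tau_j},\qquad A_t(\omega,q_s)=se^{i\omega t_j}.
$$
Letting $s\downarrow0$ gives $e^{i\omega(t_j-\tau_j)}=\lambda(\omega,q)$ for every $j$. The case $j=0$ shows that this value is $1$. As this holds for all $\omega\in I$, we get $t=\tau$. ∎

### A.4 Upper bounds in Theorem 3 and Proposition 1

We work in $\mathcal P_{k,\delta}(Q)$; Theorem 3 is the case $\delta=0$. Let
$$
m_h(t)=\mathbb E\bigl[\xi_{t,h}(Y,p)\ \big|\ |z|\le h\bigr].
$$
Both $m_h$ and $b(h)$ refer to the actual law of the data. For $|z|\le\frac12$ we have $|\ell|\le3|z|$ and $\min(p,1-p)\ge\frac14$. Fix $\gamma$ by $e^{6\gamma/\underline\tau}-1=\kappa/4$.

**Lemma A.2 (Local moment).** *There are positive constants $\rho,h_1,c,C$, depending only on $(\underline\tau,\bar\tau,\kappa,h_0)$, such that for $h\le h_1$ and $|t-\tau|\le2\rho$,*
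$$
c|t-\tau|-C\{b(h)+\delta\}\ \le\ |m_h(t)|\ \le\ C\{|t-\tau|+b(h)+\delta\}.
$$

*Proof.* Take $h_1\le h_0$ and $\rho\le\underline\tau/4$, so that $\underline\tau/2\le|t|\le2\bar\tau$. Write $\xi(y)=\xi_{t,h}(y,p)$. On $\{|z|\le h\}$ we have $|\ell[y]_h/t|\le6\gamma/\underline\tau$, and so
$$
|\xi(y)-e^{i\pi y/t}|\le\kappa/4. \tag{A.1}
$$
Passing to the nearby exact model changes $m_h$ by at most $C\delta$ and $b(h)$ by at most $h\delta$. We may therefore assume $\delta=0$.

Put $\theta=\tau/t-1$ and $D=[U+\tau]_h-[U]_h$. Since $p=(1-p)e^{-\ell}$,
$$
\mathbb E[\xi(Y)\mid U,W]=(1-p)\,\xi(U)\bigl\{1+e^{-\ell+(\ell D+i\pi\tau)/t}\bigr\}.
$$
If $D=\tau$, the braces equal $1-e^{(\ell+i\pi)\theta}$. In general $|D-\tau|\le|\tau|$, so replacing $D$ by $\tau$ changes the right side by at most $Ch$.

The replacement matters only if $\max(|U|,|U+\tau|)>\gamma/h$. In that case $\mathbb P(|Y|>\gamma/h\mid U,W)\ge\frac14$. Hence $m_h(t)$ is within $Cb(h)$ of
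$$
m^\circ=\mathbb E\Bigl[(1-p)\bigl(1-e^{(\ell+i\pi)\theta}\bigr)\,\mathbb E[\xi(U)\mid p]\ \Big|\ |z|\le h\Bigr].
$$
By Assumption 5 and (A.1), $\mathbb E[\xi(U)\mid p]=\varphi(\pi/t)(1+r_1)$ with $|r_1|\le\frac12$. For small $h_1$ and $\rho$, a Taylor expansion gives
$$
(1-p)\bigl(1-e^{(\ell+i\pi)\theta}\bigr)=-\tfrac12i\pi\theta\,(1+r_2),\qquad|r_2|\le\tfrac14 .
$$
The product $(1+r_1)(1+r_2)$ is within $\frac78$ of $1$, and so is its conditional mean. Since $\kappa\le|\varphi|\le\frac43$, we obtain $c|t-\tau|\le|m^\circ|\le C|t-\tau|$. ∎

**Lemma A.3 (Pilot).** *If $\zeta$ is small enough and $\delta\le\delta_0:=\zeta/4$, then $|\tilde\tau-\tau|\le\rho$ with probability at least $1-C/n$.*

*Proof.* Take $\zeta\le h_0$. Let $\Gamma_0,\Gamma_\pm$ be the population versions of $\hat\Gamma_0,\hat\Gamma_\pm$ in the nearby exact model. Step 1 involves a fixed finite set of possible frequencies and three windows whose probabilities are bounded below. Misspecification moves each mean by at most $2\delta\le\zeta/2$. By Chebyshev's inequality, all the estimates are within $\zeta$ of $\Gamma_0,\Gamma_\pm$ with probability at least $1-C/n$. We work on this event.

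*Modulus.* With $x=\omega\tau/2$, equation (1) and Assumption 5 give, at each grid frequency,
$$
\tfrac34\kappa|\cos x|-2\zeta\ \le\ |\hat\Gamma_0(\omega)|\ \le\ |\cos x|+2\zeta .
$$
At the last grid point not exceeding $\pi/|\tau|$ we have $|\cos x|\le\zeta/2$. Hence $\tilde\omega\le\pi/|\tau|$. The lower bound then gives $\cos(\tilde\omega\tau/2)\le7\zeta/\kappa$. Since $\cos x\ge1-2x/\pi$ on $[0,\pi/2]$,
$$
1-7\zeta/\kappa\ \le\ \tilde\omega|\tau|/\pi\ \le\ 1 . \tag{A.2}
$$

*Sign.* Now let $x=\omega_1\tau/2$. By (A.2), for small $\zeta$ we have $|x|\le x_0$ and $1/h_0\le\tan|x|\le2/h_0$. On the two side windows, $v=z\tan x$ therefore has modulus in $[\frac12,2]$ and has the sign of $z\tau$. By (1),
$$
\Gamma_\pm(\omega_1)=e^{ix}\cos x\;\varphi(\omega_1)\,w_\pm ,
$$
where $w_\pm$ is an average of numbers $(1+iv)(1+r_3)$ with $|r_3|\le\frac14$.

Each such number has real part at least $1-\sqrt5/4>\frac25$. Its imaginary part, multiplied by $\operatorname{sgn}v$, is at least $|v|-\sqrt{1+v^2}/4>\frac15$. Consequently
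$$
\operatorname{sgn}(\tau)\operatorname{Im}\bigl\{\Gamma_+(\omega_1)\overline{\Gamma_-(\omega_1)}\bigr\}\ \ge\ \tfrac4{25}\kappa^2\cos^2x_0 .
$$
The estimated product differs from this product by at most $2\zeta$. For small $\zeta$ the estimated sign is correct, and (A.2) gives $|\tilde\tau-\tau|\le\rho$. ∎

*The selected window.* Markov's inequality in the exact model and Assumption 4 give
$$
b(h)\le Ch\min(1,h^{k-\alpha})+\delta h= Ch^\beta+\delta h .
$$
Let $\bar N_h=\mathbb EN_h$. There are $O(\log n)$ candidate windows. By Chernoff's bounds there is an absolute constant $C_0$ such that, with probability at least $1-1/n$, every count $Z$ among the $N_h$ and $T_h$ satisfies
$$
\tfrac12\mathbb EZ-C_0\log n\le Z\le2\mathbb EZ+C_0\log n .
$$
Let $\mathcal G$ be the intersection of this event with that of Lemma A.3. It depends only on the first half of the sample.

For large $n$ there is a candidate $h\in(h_n/2,h_n]$, and it has $\bar N_h\asymp\varepsilon_n^{-2}$. Evaluating the criterion of Step 2 there shows that, on $\mathcal G$,
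$$
\hat R\le C\{b(h)+\varepsilon_n^2\log n+\varepsilon_n\}\le C(\varepsilon_n+\delta h_n). \tag{A.3}
$$
Since $\varepsilon_n\le h_n$, it follows that $N_{\hat h}\ge\hat R^{-2}\ge ch_n^{-2}$. This exceeds $(C_0\log n)^2$ for large $n$. The count bounds then give
$$
\tfrac13\bar N_{\hat h}\le N_{\hat h}\le3\bar N_{\hat h},\qquad
b(\hat h)\le\frac{6\hat h\,(T_{\hat h}+C_0\log n)}{N_{\hat h}}\le6\hat R. \tag{A.4}
$$

*The final minimisation.* Condition on the first half and suppose $\mathcal G$ holds. Let $s=N_{\hat h}^{-1/2}$ be the mesh of the grid, so that $s\le\hat R$. All grid points are within $2\rho$ of $\tau$, and one of them, $t_*$, is within $s$.

Write the sum in Step 3, divided by $\bar N_{\hat h}$, as $m_{\hat h}(t)+Z_t$. Its terms are independent, bounded, and zero outside the window. Hence
$$
\mathbb E|Z_t|^4\le C(\bar N_{\hat h}+\bar N_{\hat h}^2)/\bar N_{\hat h}^4\le Cs^4 .
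$$
Let $\hat t$ be the minimiser. Comparing it with $t_*$, and using Lemma A.2 and (A.4),
$$
c|\hat t-\tau|\le C(\hat R+\delta)+|Z_{t_*}|+|Z_{\hat t}|.
$$
Therefore
$$
\tfrac c2|\hat t-\tau|\le C(\hat R+\delta)+|Z_{t_*}|+\sum_t\bigl(|Z_t|-\tfrac c2|t-\tau|\bigr)_+ .
$$
For $x>0$ we have $\mathbb E(|Z_t|-x)_+\le C\min(s,s^4/x^3)$. As the grid has mesh $s$, the sum has expectation at most $Cs\sum_{j\ge1}j^{-3}$. Projection onto $[-\bar\tau,\bar\tau]$ does not increase the error, so
$$
\mathbb E\bigl[|\hat\tau-\tau|\ \big|\ \text{first half}\bigr]\le C_1(\hat R+\delta)\quad\text{on }\mathcal G, \tag{A.5}
$$
where $C_1$ depends only on $(\underline\tau,\bar\tau,\kappa,h_0)$.

The complement of $\mathcal G$ has probability $O(1/n)$, and the loss is at most $2\bar\tau$. Together with (A.3), this gives $\mathbb E|\hat\tau-\tau|\le C(\varepsilon_n+\delta)$. ∎

### A.5 Lower bounds in Theorems 3 and 4 and Proposition 1

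Let $\varrho(W)=p$ for Theorem 3 and $\varrho(W)=r(X)$ for Theorem 4. Put $V=\mathbb E(p-\varrho)^2$, which is $0$ in the first case and $V^*$ in the second. Set
$$
h=h_n,\qquad d=c_0\{n(V+h^\alpha)\}^{-1/2}\le c_0h^\beta,\qquad \tau=\tfrac12(\underline\tau+\bar\tau),\qquad\tau'=\tau+d .
$$
For large $n$, $\tau'\le\bar\tau$. Let $\Phi=N(0,\sigma^2)$. We choose $\sigma$ small first and $c_0$ small afterwards; the constants $C$ may depend on $\sigma$ but not on $c_0$.

Write $B=B_{p,\tau}$ and $B'=B_{p,\tau'}$. For a signed measure $S$ and $q\ge0$, let $\|S\|_q=\int(1+|u|)^q\,d|S|(u)$. This norm is submultiplicative under convolution.

*Step 1 (exact equivalence away from even odds).* Suppose $|z|>h$. The convolution inverse of $B'$ is
$$
(B')^{-1}=
\begin{cases}
(1-p)^{-1}\sum_{j\ge0}(-e^{-\ell})^j\Delta_{j\tau'},&\ell>0,\\[3pt]
p^{-1}\sum_{j\ge0}(-e^{\ell})^j\Delta_{-(j+1)\tau'},&\ell<0 .
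\end{cases}
$$
Since $|\ell|\ge2|z|$, we have $\|(B')^{-1}\|_q\le C_q|z|^{-q-1}$. Differentiating the normal density in its location gives $\|(B-B')*\Phi\|_q\le C_qd$. Hence the signed measure
$$
S=(B')^{-1}*(B-B')*\Phi
$$
has total mass zero and satisfies
$$
\|S\|_q\le C_q\,d\,|z|^{-q-1}. \tag{A.6}
$$

Let $J$ be the sum of $|S|+\Delta_{-\tau}*|S|$ and its reflection about zero. Then $J$ is symmetric, and $B*J\ge(1-p)|S|+p|S|=|S|$. Its mass is $s=4\|S\|_0\le Cd/h\le Cc_0$. Define
$$
H_p=\frac{\Phi+B'*J}{1+s},\qquad H'_p=\frac{\Phi+S+B*J}{1+s}.
$$
Both are probability laws. Because $B'*(\Phi+S)=B*\Phi$,
$$
B*H_p=B'*H'_p. \tag{A.7}
$$
For $|z|\le h$, put $H_p=H'_p=\Phi$.

*Step 2 (the two models).* Let $\mu_p$ and $\mu'_p$ be the means of $H_p$ and $H'_p$. Both are zero for $|z|\le h$. For $|z|>h$, symmetry of $J$ gives $\mu_p=p\tau's/(1+s)$, and (A.7) gives $\mu'_p=\mu_p-pd$. In particular, both are $O(c_0)$.

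The two models have effects $\tau$ and $\tau'$ and baselines
$$
F_W=H_p*N(-\mu_p,\sigma^2),\qquad F'_W=H'_p*N\bigl(-\mu'_p-d\varrho(W),\sigma^2\bigr).
$$
These baselines have means $0$ and $-d\varrho(W)$. When $\varrho=r(X)$, both models therefore satisfy the exclusion restriction.

*Step 3 (membership in the class).* The laws $H_p$ and $H'_p$ are within $Cc_0$ of $\Phi$ in total variation. So for $|\omega|\le2\pi/\underline\tau$, both baseline characteristic functions are within $Cc_0$ of $\varphi(\omega)=e^{-\sigma^2\omega^2}$. Assumption 5 holds if $\sigma$, and then $c_0$, is small.

Suppose $k>0$. Assumption 4 and $\beta\ge\max(1,k+1-\alpha)$ give
$$
\mathbb E\bigl[|z|^{-k-1};|z|>h\bigr]\le h_0^{-k-1}+2c_2\int_h^{h_0}v^{-\beta-1}\,dv\le Ch^{-\beta}.
$$
By (A.6), the $k$th absolute moments of $H_p$ and $H'_p$, averaged over $Q$, exceed that of $\Phi$ by at most $Cdh^{-\beta}\le Cc_0$. In both models, therefore,
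$$
\mathbb E|U|^k\le C'\sigma^k+C(c_0+c_0^k),
$$
with $C'$ depending only on $k$. This is at most $M$ for suitable $\sigma$ and $c_0$.

*Step 4 (indistinguishability).* For $|z|>h$, equation (A.7) shows that the two conditional laws of $Y$ are one common law convolved with two normal laws. These have variance $\sigma^2$ and means differing by $d(p-\varrho)$. By data processing, the Kullback–Leibler divergence is at most $d^2(p-\varrho)^2/(2\sigma^2)$.

For $|z|\le h$, the laws of $Y$ given $(G,W)$ are normal with variance $2\sigma^2$ and means differing by $d(G-\varrho)$. The divergence given $W$ is then at most $d^2/(4\sigma^2)$.

The divergence between the two samples is thus at most
$$
Cnd^2(V+h^\alpha)=Cc_0^2 .
$$
By Pinsker's inequality, their total variation distance $\mathrm{TV}$ is at most $Cc_0$. For any estimator, the two risks sum to at least $d(1-\mathrm{TV})$, which is Le Cam's two-point bound. For small $c_0$ the minimax risk is at least $d/4$. This proves the lower bounds in Theorems 3 and 4.

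*Step 5 (misspecification).* With baseline $\Phi$, the effects $\tau$ and $\tau+c\delta$ give conditional outcome laws within total variation distance $\delta$, provided $c$ is small. One law of the data therefore belongs to $\mathcal P_{k,\delta}(Q)$ with both effects, and the minimax risk is at least $c\delta/2$. Since $\mathcal P_k(Q)\subseteq\mathcal P_{k,\delta}(Q)$, it is also at least $c\varepsilon_n$. ∎

### A.6 Upper bound in Theorem 4 and proof of Corollary 1

*Theorem 4.* If $V^*<h_n^\alpha$, use $\hat\tau$, whose risk is $O\{(nh_n^\alpha)^{-1/2}\}$. Otherwise use $(nV^*)^{-1}\sum_ia_iY_i$, a version of the moment estimator of Kurbucz (2026a). Exclusion gives $\mathbb E[aU]=0$ and calibration gives $\mathbb E[aG]=V^*$, so this estimator is unbiased. By Hölder's inequality its variance is at most
$$
\frac{\|a\|_{L^{2k/(k-2)}}^2\,\|Y\|_{L^k}^2}{n(V^*)^2}\le\frac{C}{nV^*}.
$$
In both cases the risk is at most $C\{n(V^*+h_n^\alpha)\}^{-1/2}$. ∎

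*Corollary 1.* Take $L=C_1/\eta$. Applying Markov's inequality to (A.5), with $k=0$ and $\delta=0$, bounds the probability of non-coverage by $\eta+O(1/n)$. The bound on expected length follows from (A.3) and $\mathbb P(\mathcal G^c)=O(1/n)$.

For the last claim, use the two models of Section A.5 with $\varrho=p$, and choose $c_0$ so that $\mathrm{TV}\le(1-2\eta)/2$. Under the first model, any interval with the stated coverage contains both $\tau$ and $\tau'$ with probability at least $(1-2\eta)/2-o(1)$. Its expected length is therefore at least a constant multiple of $d=c_0\varepsilon_n$. ∎
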